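\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\NC}{\operatorname{N}_{C}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}
\title{\sffamily Reaching intersections of halfspaces and hyperplanes\\ by finitely many projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Cyclic projections onto two halfspaces may never reach their intersection. We show that this defect can always be removed by adding redundant inequalities, and we study how many are needed. Let a nonempty polyhedron in a Hilbert space be given by $m$ inequalities of rank $n$. For fixed $n\geq2$, a list of $O(m^{\lfloor n/2\rfloor})$ halfspaces makes cyclic projections terminate from every starting point, and this order is optimal. Moreover, there is a list of $m^{O(n)}$ halfspaces for which a single sweep maps the whole space onto the polyhedron. These bounds do not depend on the angles or on the starting point, and no interior point is required. For $n\leq3$, a single sweep of linear length suffices.
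\end{abstract}

\section{Introduction}

Our setting is a real Hilbert space $\HH$. We are given $m\geq2$ nonzero vectors $u_i\in\HH$ and numbers $\eta_i\in\R$, indexed by $\I:=\{1,\dots,m\}$, and we write
\[
\boxed{\ W_i:=\{x:\innp{x,u_i}\leq\eta_i\},\qquad H_i:=\{x:\innp{x,u_i}=\eta_i\},\qquad C:=\bigcap_{i\in\I}W_i\neq\varnothing.\ }
\]
The \emph{rank} of the system is $n:=\dim\spn\{u_i:i\in\I\}\leq m$. Equality constraints are covered, because the projector onto a hyperplane is the composition of the projectors onto its two sides.

For $m=2$ and linearly independent normals, Ouyang \cite[Lemma~4.11 and Theorem~4.17]{O} found two kinds of behaviour. If $\innp{u_1,u_2}\geq0$, then $\Pro_{W_2}\Pro_{W_1}$ maps all of $\HH$ into $C$. If $\innp{u_1,u_2}<0$, then its iterates converge linearly, but some orbits stay outside $C$ forever. In the second case, however, one more projection, onto a suitable redundant halfspace, brings every point into $C$ (Lemma~\ref{l:two} below). This leads to our question: \emph{can every polyhedron be reached by a fixed finite list of projections onto halfspaces containing it, and how long must the list be?}

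A \emph{$C$-word} of length $N$ is a list $V_1,\dots,V_N$ of closed halfspaces containing $C$, called its \emph{letters}. Repetitions are allowed and are counted. We identify the word with the operator $T=\Pro_{V_N}\cdots\Pro_{V_1}$, which fixes every point of $C$. Define
\begin{align*}
\mu(C)&:=\text{the least length of a $C$-word $T$ such that }(\forall x\in\HH)(\exists k\in\mathbb N)\ T^kx\in C,\\
\nu(C)&:=\text{the least length of a $C$-word $T$ such that }T(\HH)=C.
\end{align*}
Thus $\mu(C)\leq\nu(C)$. In both definitions the letters necessarily have intersection $C$, so they form another description of the same set.

We prove the following.
\begin{enumerate}
\item[\textbf{R1:}] If $\inte C\neq\varnothing$, then one halfspace for each face of $C$, taken in any order, gives finite termination. For every $C$, we have $\mu(C)=O_n(m^{\lfloor n/2\rfloor})$ (Theorem~\ref{t:faces}).
\item[\textbf{R2:}] The order $m^{\lfloor n/2\rfloor}$ is attained for every $n\geq2$. Even for linearly independent normals, $\mu(C)$ can be exponential in $m$ (Theorem~\ref{t:lower}).
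\item[\textbf{R3:}] There is an absolute constant $c$ such that $\nu(C)\leq m^{cn}$ for every $C$ (Theorem~\ref{t:sweep}). This is the main result. By \textbf{R2}, the exponent is optimal up to the value of $c$.
\item[\textbf{R4:}] If $n\leq3$, then $\nu(C)\leq16m+6$ (Theorem~\ref{t:three}).
\end{enumerate}

Earlier finite termination results modify the steps or restrict the sets. Motzkin and Schoenberg \cite{MS} use reflections and assume an interior point. The closest result to \textbf{R1} is due to Goffin \cite{G80}. He obtains termination for a range of relaxation parameters depending on the polyhedron, and this range includes exact projections when the polyhedron is obtuse. The number of steps of the relaxation method can be exponential in the size of the data \cite{G82}. More recent results use overrelaxation and an interior point \cite{KRZ}, concern two disjoint sets \cite{BBS}, or use circumcenters \cite{O2}. Chubanov's method projects onto redundant inequalities, but it generates them from the current iterates; see \cite{BDJ}. Closed formulas for $\Pro_C$ \cite{R} branch according to the position of the point. Here the steps are exact projections, and the list is fixed before the starting point is known. We know of no earlier bounds on $\mu$ or $\nu$ for general polyhedra.

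Section~\ref{s:aux} collects the tools. Section~\ref{s:finite} treats $\mu$, Section~\ref{s:sweep} treats $\nu$, and Section~\ref{s:end} records what remains open.

As for notation, $d_D$ is the distance function of a set $D$, and $\cone$ denotes the set of nonnegative combinations. Normals of halfspaces point outward. For $\lambda\in\R^m$ and $B\subseteq\I$, put
\[
s_i(x):=\eta_i-\innp{x,u_i},\quad s_\lambda:=\sum_{i}\lambda_is_i,\quad U\lambda:=\sum_i\lambda_iu_i,\quad E_B:=\spn\{u_i:i\in B\},\quad H_B:=\bigcap_{i\in B}H_i,
\]
with $H_\varnothing=\HH$. Inequalities in $\R^m$ are coordinatewise. For $p\in C$, put
\[
\I(p):=\{i:s_i(p)=0\},\qquad h_p(a):=\sup_{c\in C}\innp{a,c-p}\in[0,+\infty].
\]
The normal cone to $C$ at $p$ is $\NC(p)=\{a:h_p(a)=0\}$.

\section{Auxiliary results}\label{s:aux}

\subsection*{Polyhedra}

\begin{fact}[{\cite[Chapters~7 and 8]{S}}]\label{f:lp}
For $p\in C$ and $a\in\HH$,
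\[
h_p(a)=\min\{s_\lambda(p):\lambda\geq0,\ U\lambda=a\},\qquad\min\varnothing:=+\infty.
\]
In particular, every halfspace containing $C$ has its normal in $\cone\{u_i:i\in\I\}$, and $\NC(p)=\cone\{u_i:i\in\I(p)\}$. If $\I(p)\neq\I(q)$, then $\NC(p)$ and $\NC(q)$ have disjoint relative interiors.
\end{fact}

\begin{fact}[{\cite{M}, \cite[Section~8.4]{Z}}]\label{f:ubt}
A polytope in $\R^n$ with $m$ facets has $O_n(m^{\lfloor n/2\rfloor})$ faces. For $2\leq2k<m$, the polar of the cyclic $2k$-polytope with $m$ vertices has $m$ facets and $\frac{m}{m-k}\binom{m-k}{k}$ vertices.
\end{fact}

The first assertion extends to unbounded polyhedra by intersecting with a large cube.

\subsection*{Compositions of projections}

\begin{fact}[\cite{B}]\label{f:conv}
Cyclic projections onto finitely many closed convex subsets of $\R^n$ with a common point converge to a point of their intersection.
\end{fact}

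\begin{lemma}\label{l:reduce}
The numbers $\mu(C)$ and $\nu(C)$ do not change if $\HH$ and $C$ are replaced by $E_\I$ and $C\cap E_\I$. Each exceeds by at most $2n$ the corresponding number computed inside the affine hull of $C$.
\end{lemma}

\begin{proof}
By Fact~\ref{f:lp}, all letters have normals in $E_\I$, so they act only on the component in $E_\I$. The affine hull $A$ of $C$ is the intersection of at most $n$ hyperplanes with orthogonal normals. Hence $\Pro_A$ is a $C$-word of length at most $2n$. A halfspace $V$ of $A$ extends to the halfspace $V+(A-A)^\perp$, whose projector agrees with $\Pro_V$ on $A$. It remains to apply $\Pro_A$ before the extended word.
\end{proof}

From now on, $\HH$ is finite-dimensional.

\begin{lemma}\label{l:fejer}
Let $T$ be a $C$-word of length $N\geq1$ and let $y\in\HH$.
\begin{enumerate}
\item[(i)] If the $N$ steps from $y$ to $Ty$ have total length $\ell$, then $\norm{Ty-c}^2\leq\norm{y-c}^2-\ell^2/N$ for all $c\in C$. In particular, $\norm{Ty-y}\leq2d_C(y)$.
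\item[(ii)] If $p\in C$ is a limit of images of $y$ under $C$-words, then $\norm{y-p}\leq2d_C(y)$ and $h_p(y-p)\leq\frac12\norm{y-p}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Sum the inequalities $\norm{\Pro_Vx-c}^2\leq\norm{x-c}^2-\norm{x-\Pro_Vx}^2$ and apply Cauchy--Schwarz. For the last assertion take $c=\Pro_Cy$.

(ii): By (i), $\norm{y-p}\leq2d_C(y)$ and $\norm{p-c}^2\leq\norm{y-c}^2$ for all $c\in C$. The latter inequality says that $2\innp{y-p,c-p}\leq\norm{y-p}^2$.
\end{proof}

\begin{lemma}\label{l:two}
We have $\nu(W_1\cap W_2)\leq3$.
\end{lemma}

\begin{proof}
Put $\beta:=-\innp{u_1,u_2}/\norm{u_2}^2$. If $\beta\leq0$, then $\Pro_{W_2}$ does not decrease $s_1$, so $\Pro_{W_2}\Pro_{W_1}$ suffices, as in \cite{O}. Suppose $\beta>0$. The set $V:=\{s_1+\beta s_2\geq0\}$ contains $W_1\cap W_2$. It is the whole space or a halfspace with normal orthogonal to $u_2$. The point $\Pro_{W_2}\Pro_{W_1}x$ lies in $W_1\cap W_2$ or in $H_2$, and $\Pro_V$ maps $H_2$ into $H_2\cap V\subseteq W_1\cap W_2$.
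\end{proof}

\begin{lemma}\label{l:half}
There is a $C$-word $G$ of length at most $6(3m)^{2n}$ such that $d_C(Gx)\leq\frac12d_C(x)$ for all $x$.
\end{lemma}

\begin{proof}
For each nonempty $B\subseteq\I$ with $|B|\leq n$, choose a maximal set of unit vectors in $\cone\{u_i:i\in B\}$ with mutual distances at least $1$. By a volume comparison it has at most $3^n$ elements. Let $T$ consist of the supporting halfspaces of $C$ with all these normals. Its length is $N\leq(3m)^n$.

Let $x\notin C$, $q:=\Pro_Cx$ and $d:=d_C(x)$. By Carath\'eodory's theorem, $x-q\in\cone\{u_i:i\in B\}$ for some $B\subseteq\I(q)$ with $|B|\leq n$. Some vector $v$ chosen for this $B$ satisfies $\innp{v,x-q}\geq d/2$. The corresponding letter has $q$ on its boundary, so its distance from $x$ is at least $d/2$. The path from $x$ to $Tx$ meets this letter. Lemma~\ref{l:fejer}(i) therefore gives $d_C(Tx)^2\leq(1-\frac1{4N})d^2$. Since $e^{-3/2}<\frac14$, we may take $G:=T^{6N}$.
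\end{proof}

\section{Finite termination of cyclic projections}\label{s:finite}

\subsection*{One halfspace for each face}

Suppose that $\inte C\neq\varnothing$. For a nonempty proper face $F$ of $C$, take $p$ in the relative interior of $F$. Let $v_F$ be the point of least norm in the convex hull of $\{u_i:i\in\I(p)\}$. It is nonzero, because $\innp{u_i,c-p}<0$ for $c\in\inte C$ and $i\in\I(p)$. Hence
\begin{equation}\label{e:vF}
(\forall i\in\I(p))\quad\innp{u_i,v_F}\geq\norm{v_F}^2>0.
\end{equation}
The halfspace $V_F:=\{x:\innp{x-p,v_F}\leq0\}$ contains $C$ and depends only on $F$.

The proof below examines the normal cone at the limit point, an idea from the classical analysis of the relaxation method \cite{G80}.

\begin{theorem}\label{t:faces}
If $\inte C\neq\varnothing$ and a $C$-word $T$ has every $V_F$ among its letters, then every orbit of $T$ reaches $C$. In this case $\mu(C)\leq2^m-1$. For arbitrary $C$, we have $\mu(C)=O_n(m^{\lfloor n/2\rfloor})$.
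\end{theorem}

\begin{proof}
The letters include all facet-defining halfspaces, so their intersection is $C$. Let $(y_k)$ be the sequence produced by the individual projections. By Fact~\ref{f:conv}, $y_k\to p\in C$. If $p\in\inte C$, we are done. Otherwise $p$ lies in the relative interior of a proper face $F$.

For large $k$, only letters with $p$ on their boundary can move $y_k$. Thus $y_k-y_{k+1}\in\NC(p)$, and summation gives $y_k-p\in\NC(p)$. Choose such a $k$ with $y_k\in V_F$, and write $y_k-p=\sum_{i\in\I(p)}\lambda_iu_i$ with $\lambda_i\geq0$. By \eqref{e:vF},
\[
0\geq\innp{y_k-p,v_F}\geq\norm{v_F}^2\sum_i\lambda_i .
\]
Hence $y_k=p$. Distinct proper faces have distinct nonempty sets $\I(p)$, so there are at most $2^m-1$ of them. The last assertion follows from Fact~\ref{f:ubt} and Lemma~\ref{l:reduce}.
\end{proof}

\subsection*{Faces that need their own halfspace}

Let $X$ and $Y$ be Euclidean spaces, and fix $a_i\in X$ and $b_i\in Y\smallsetminus\{0\}$ for $i\in\I$. Call $S\subseteq\I$ a \emph{positive circuit} if $(a_i)_{i\in S}$ satisfies, up to scaling, exactly one nontrivial linear relation $\sum_{i\in S}c_i^Sa_i=0$, and all $c_i^S$ are positive.

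\begin{proposition}\label{p:circuits}
Let $\mathcal S$ be a family of positive circuits with $\sum_{i\in S}c_i^Sb_i\neq0$ for each $S\in\mathcal S$. For all sufficiently small $\varepsilon>0$, the following holds. If $u_i=(a_i,\varepsilon b_i)\in X\times Y$ and each $S\in\mathcal S$ equals $\I(p_S)$ for some $p_S\in C$, then $\mu(C)\geq|\mathcal S|$.
\end{proposition}

\begin{proof}
The constants in $O(\cdot)$ depend only on the vectors $a_i$ and $b_i$. Suppose that every orbit of a $C$-word $T$ of length $N<|\mathcal S|$ reaches $C$.

\textbf{Step 1: localization.} By Fact~\ref{f:lp}, there is $S\in\mathcal S$ such that no letter has its normal in the relative interior of $K:=\NC(p_S)=\cone\{u_i:i\in S\}$. Translate so that $p_S=0$, and let $T_0$ be the subword of letters with $0$ on their boundary. A small ball around $0$ is invariant under every projection in $T$, and $T=T_0$ on this ball.

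The letters of $T_0$ describe $C$ near $0$, so their normals generate $K$. The vectors $(u_i)_{i\in S}$ are linearly independent by the hypothesis on the $b_i$. Hence each spans an extreme ray of $K$, and every $W_i$ with $i\in S$ is a letter of $T_0$.

\textbf{Step 2: two estimates.} Let $g\in K$ be the unit vector in the direction of $\sum_{i\in S}c_i^Su_i\in\{0\}\times Y$. A unit normal $v$ of a letter of $T_0$ is a combination of a proper subfamily of $(u_i)_{i\in S}$. Every proper subfamily of $(a_i)_{i\in S}$ is linearly independent, so the coefficients are $O(1)$. Therefore, for all these normals,
\begin{equation}\label{e:theta}
|\innp{v,g}|\leq\theta,\qquad\text{where }\theta=O(\varepsilon).
\end{equation}
Next let $y\in E_S$, with component $y_X$ in $X$, and fix $i_0\in S$. We can write $y=\beta g+\sum_{i\in S\smallsetminus\{i_0\}}\lambda_iu_i$, and then $\lambda_i=O(\norm{y_X})$. Since $\cone\{a_i:i\in S\}=\spn\{a_i:i\in S\}$, we also have $\norm{y_X}=O(\max_{i\in S}\innp{y_X,a_i})$. Consequently,
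\begin{equation}\label{e:axis}
\norm{y-\innp{y,g}g}=O\Big(\max_{i\in S}\max\{\innp{y,u_i},0\}+\varepsilon\norm y\Big).
\end{equation}

\textbf{Step 3: an invariant cone.} We show that $T_0$ maps
\[
\Omega:=\{x\in E_S:0<\norm x\leq2\innp{x,g}\}
\]
into itself. By positive homogeneity, it suffices to consider $x\in\Omega$ with $\norm x=1$. Let $y:=T_0x\in E_S$, and let $\ell$ be the total length of the steps. Lemma~\ref{l:fejer}(i) and \eqref{e:theta} give $\ell\leq\sqrt N$ and, for small $\varepsilon$,
\[
\norm y\leq1-\frac{\ell^2}{2N},\qquad\innp{y,g}\geq\frac12-\theta\ell\geq\frac14 .
\]
If $\ell\geq4N\theta$, then $\norm y\leq1-2\theta\ell\leq2\innp{y,g}$. Otherwise $\ell=O(\varepsilon)$. The path meets every $W_i$ with $i\in S$, so $\innp{y,u_i}\leq\ell\norm{u_i}=O(\varepsilon)$. By \eqref{e:axis}, $\norm y\leq\innp{y,g}+O(\varepsilon)\leq2\innp{y,g}$. In both cases $y\in\Omega$.

Finally, $g\in\NC(0)$ implies $\Omega\cap C=\varnothing$. The $T$-orbit of a small positive multiple of $g$ stays in $\Omega$, which is a contradiction.
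\end{proof}

\begin{theorem}\label{t:lower}
\begin{enumerate}
\item[(i)] For all integers $k,q\geq1$, there is a polyhedron $C\subseteq\R^{2k}$ given by $kq$ inequalities with $\mu(C)\geq q^k$.
\item[(ii)] For every $m\geq3$, there is a cone $C$ given by $m$ inequalities with linearly independent normals such that $\mu(C)\geq\varphi^{m-1}/m$, where $\varphi=(1+\sqrt5)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Let $X:=\{z\in\R^k:\sum_jz_j=0\}$ and $Y:=\R^k\times\R$. Define $C$ as the set of $(z,y,t)\in X\times Y$ with
\[
z_j+\varepsilon(2ly_j+t)\leq\varepsilon l^2\qquad(1\leq j\leq k,\ 1\leq l\leq q).
\]
With $e_j$ the standard unit vectors, we have $a_{j,l}=\Pro_Xe_j$ and $b_{j,l}=(2le_j,1)$. Each of the $q^k$ sets $S=\{(1,l_1),\dots,(k,l_k)\}$ is a positive circuit with all coefficients $1$, and the sum of its vectors $b_{j,l}$ has last coordinate $k$. Define $p_S$ by
\[
y_j=l_j,\qquad t=-\frac1k\sum_jl_j^2,\qquad z_j=-\varepsilon(l_j^2+t).
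\]
The slack of constraint $(j,l)$ at $p_S$ is $\varepsilon(l-l_j)^2$. Thus $p_S\in C$ and $\I(p_S)=S$, and Proposition~\ref{p:circuits} applies.

(ii): The sum $\sum_k\binom{m-k}k$ is a Fibonacci number and is at least $\varphi^{m-1}$. By Fact~\ref{f:ubt}, some polytope with $m$ facets has at least $\varphi^{m-1}/m$ vertices. Scale its slack functions so that they sum to $1$. They identify the polytope with a set of the form $\{\lambda\geq0:\sum_i\lambda_ia_i=0,\ \sum_i\lambda_i=1\}$. The supports of its vertices are distinct positive circuits. Take $b_i:=e_i\in\R^m$ and $\eta_i:=0$. The $u_i$ are then linearly independent, so every subset of $\I$ is of the form $\I(p)$. Apply Proposition~\ref{p:circuits}.
\end{proof}

\section{Feasibility in one sweep}\label{s:sweep}

Theorem~\ref{t:faces} gives no bound on the number of sweeps, because it uses the shape of $C$ only very near the limit point. For a uniform bound we must handle $C$ at every scale. We first show that second-order cones are easy to enter up to a factor. We then find finitely many such cones around $C$ that serve at all points and all scales.

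\subsection*{Second-order cones}

\begin{lemma}\label{l:cone}
Let $L$ be an affine subspace of $\R^n$, let $r\colon\R^n\to\R$ be affine, and suppose that $K:=\{x:d_L(x)\leq r(x)\}$ is nonempty. There is a composition of at most $3n$ projectors onto halfspaces containing $K$ that maps $\R^n$ into $\{x:d_L(x)\leq3\sqrt n\,r(x)\}$.
\end{lemma}

\begin{proof}
If $L=\R^n$, then $K$ is a halfspace or $\R^n$, and the claim is clear. Otherwise write $d_L^2=\sum_{j=1}^l\xi_j^2$, where the $\xi_j$ are affine with orthonormal gradients $w_j$. After a rotation of these functions, $\innp{\nabla r,w_j}=0$ for $j\geq2$. Put $\theta:=\innp{\nabla r,w_1}$ and
\[
f:=\begin{cases}3r,&\text{if }|\theta|>\frac13;\\[2pt] \frac32(r-\theta\xi_1),&\text{if }|\theta|\leq\frac13,\end{cases}
\qquad Q_j:=\{x:|\xi_j(x)|\leq f(x)\}.
\]
In both cases $f\geq r$ on $K$, and $f\leq3r$ on $Q_1$. Hence
\[
K\subseteq Q_1\cap\dots\cap Q_l\subseteq\{d_L\leq3\sqrt n\,r\}.
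\]
The number $|\innp{\nabla f,w_1}|$ is either $0$ or larger than $1$, so it is at most $\norm{\nabla f}^2$. The two inequalities defining $Q_j$ have normals $\pm w_j-\nabla f$. For $j\neq k$ and any signs,
\begin{equation}\label{e:acute}
\innp{\pm w_j-\nabla f,\ \pm w_k-\nabla f}\geq\norm{\nabla f}^2-|\innp{\nabla f,w_1}|\geq0 .
\end{equation}
An inequality with zero normal holds everywhere and can be dropped. By Lemma~\ref{l:two}, some $Q_k$-word of length at most $3$ maps $\R^n$ into $Q_k$. By Fact~\ref{f:lp} and \eqref{e:acute}, each of its projectors maps $Q_j$ into itself for every $j\neq k$. Concatenate these $l$ words.
\end{proof}

\subsection*{General polyhedra}

In the next proposition we assume that $\HH=\R^n$ and $\inte C\neq\varnothing$. For $p\in C$ and $\sigma>0$, the set
\[
Z(p,\sigma):=\{a:\norm a\leq1,\ h_p(a)\leq\sigma\}
\]
consists of the vectors in the unit ball that are normal to $C$ at $p$ up to an error $\sigma$. Fix the constants
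\[
\alpha:=\frac1{4m^2},\qquad\delta:=\frac{\alpha}{6\sqrt n},\qquad\gamma:=\alpha\delta,\qquad\varepsilon:=\frac{\delta^2}8,\qquad M:=\frac{32\sqrt n}{\gamma}.
\]
Fix also a family $\mathcal R$ of closed cubes of diameter $\varepsilon$ covering the closed unit ball, with
\[
|\mathcal R|\leq\lceil2\sqrt n/\varepsilon\rceil^n=m^{O(n)}.
\]
All constants implied in this section are absolute.

\begin{proposition}\label{p:key}
There is a family $\mathcal J$ of $m^{O(n)}$ $C$-words, each of length at most $3n$, with the following property. For all $p\in C$ and $\sigma>0$, there is $J\in\mathcal J$ such that every $y\in J(\R^n)\smallsetminus\{p\}$ satisfies
\begin{equation}\label{e:key}
d_{Z(p,\sigma)}\Big(\frac{y-p}{\norm{y-p}}\Big)\leq\varepsilon\quad\Longrightarrow\quad\norm{y-p}\leq M\sigma .
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1: the family.} Let $B\subseteq\I$, possibly empty, be such that $(u_i)_{i\in B}$ is linearly independent. Define $\lambda^B\in\R^m$ by
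\[
\lambda_i^B:=1/d_{E_{B\smallsetminus\{i\}}}(u_i)\quad(i\in B),\qquad\lambda_i^B:=0\quad(i\notin B).
\]
If $(u_i^*)_{i\in B}$ is the dual basis in $E_B$, then $\norm{u_i^*}=\lambda_i^B$ and $x+\sum_{i\in B}s_i(x)u_i^*\in H_B$. Hence $d_{H_B}\leq s_{\lambda^B}$ on $C$. For $R\in\mathcal R$, consider the polyhedron
\[
\Pi(B,R):=\{\lambda\in\R^m:\lambda\geq\gamma\lambda^B,\ U\lambda\in R\}.
\]
Each vertex $\lambda$ of it satisfies
\begin{equation}\label{e:inside}
(\forall x\in C)\quad\gamma\,d_{H_B}(x)\leq s_\lambda(x).
\end{equation}
Lemma~\ref{l:cone}, with $r=s_\lambda/\gamma$, gives a $C$-word $J_{B,\lambda}$ of length at most $3n$ such that
\begin{equation}\label{e:range}
(\forall y\in J_{B,\lambda}(\R^n))\quad\gamma\,d_{H_B}(y)\leq3\sqrt n\,s_\lambda(y).
\end{equation}
Let $\mathcal J$ consist of all these words. The polyhedron $\Pi(B,R)$ is given by $m+2n$ inequalities in $\R^m$, so it has at most $\binom{m+2n}{2n}\leq(3m)^{2n}$ vertices. Thus $|\mathcal J|\leq(m+1)^n|\mathcal R|(3m)^{2n}=m^{O(n)}$.

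\textbf{Step 2: the choice of $B$.} Fix $p$ and $\sigma$, and write $Z:=Z(p,\sigma)$. By Fact~\ref{f:lp},
\[
Z=U\Lambda,\qquad\text{where }\Lambda:=\{\lambda\geq0:\norm{U\lambda}\leq1,\ s_\lambda(p)\leq\sigma\}.
\]
The convex set $\Lambda$ is compact. Indeed, for $c\in\inte C$ all $s_i(c)$ are positive, and $s_\lambda(c)\leq\sigma+\norm{c-p}$ for $\lambda\in\Lambda$. For each coordinate choose a point of $\Lambda$ maximizing it, and let $\lambda^0\in\Lambda$ be the average of these $m$ points. Then $\lambda\leq m\lambda^0$ for all $\lambda\in\Lambda$.

We now use the maximal volume method for selecting a basis (compare \cite{K}). Choose $B\subseteq\I$ to maximize $\alpha^{-|B|}$ times the $|B|$-dimensional volume of the parallelepiped spanned by $(\lambda_i^0u_i)_{i\in B}$. The empty set is given the value $1$, so the chosen vectors are linearly independent. Comparing $B$ with $B\smallsetminus\{i\}$ and with $B\cup\{i\}$ yields
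\begin{equation}\label{e:vol}
\lambda^0\geq\alpha\lambda^B\qquad\text{and}\qquad(\forall i\in\I)\quad\lambda_i^0\,d_{E_B}(u_i)\leq\alpha .
\end{equation}
In particular,
\begin{equation}\label{e:near}
(\forall a\in Z)\quad d_{E_B}(a)\leq m^2\alpha=\tfrac14 .
\end{equation}

\textbf{Step 3: the choice of $\lambda$.} Let $z$ be the point of least norm in $\delta U\lambda^0+Z$. Since $0\in Z$, we have $\norm z\leq\delta\leq1$. For $a\in Z$, the inequality $\innp{z,\delta U\lambda^0+a-z}\geq0$ gives
\begin{equation}\label{e:z}
\innp{z,a}\geq\norm z^2-\delta\norm z\geq-\delta^2/4 .
\end{equation}
Write $z=U\lambda^*$ with $\lambda^*\in\delta\lambda^0+\Lambda$, and choose $R\in\mathcal R$ containing $z$. Then $s_{\lambda^*}(p)\leq2\sigma$, and $\lambda^*\in\Pi(B,R)$ by \eqref{e:vol}. The linear function $\lambda\mapsto s_\lambda(p)$ is nonnegative on the pointed polyhedron $\Pi(B,R)$, so it attains its minimum at a vertex $\lambda$. This vertex satisfies
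\begin{equation}\label{e:vertex}
s_\lambda(p)\leq2\sigma\qquad\text{and}\qquad\norm{U\lambda-z}\leq\varepsilon .
\end{equation}
Take $J:=J_{B,\lambda}$.

\textbf{Step 4: proof of \eqref{e:key}.} Let $y=p+te\in J(\R^n)$, where $t>0$, $\norm e=1$ and $d_Z(e)\leq\varepsilon$. By \eqref{e:near}, $\norm{\Pro_{E_B}e}\geq\frac12$. Together with \eqref{e:inside} and \eqref{e:vertex}, this gives
\[
\gamma\,d_{H_B}(y)\geq\gamma t\norm{\Pro_{E_B}e}-\gamma\,d_{H_B}(p)\geq\frac{\gamma t}2-2\sigma .
\]
By \eqref{e:z} and \eqref{e:vertex}, $\innp{U\lambda,e}\geq-\delta^2/4-2\varepsilon=-\delta^2/2$. Hence
\[
3\sqrt n\,s_\lambda(y)=3\sqrt n\,\big(s_\lambda(p)-t\innp{U\lambda,e}\big)\leq6\sqrt n\,\sigma+\frac{\gamma t}4 .
\]
Now \eqref{e:range} implies $\gamma t/4\leq8\sqrt n\,\sigma$, that is, $t\leq M\sigma$.
\end{proof}

\begin{theorem}\label{t:sweep}
There is an absolute constant $c$ such that $\nu(C)\leq m^{cn}$ for every nonempty polyhedron $C$ given by $m\geq2$ inequalities of rank $n$.
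\end{theorem}

\begin{proof}
By Lemma~\ref{l:reduce}, we may assume that $\HH=\R^n$ with $n\geq1$ and that $\inte C\neq\varnothing$. Let $A$ be the concatenation, in any order, of the words in $\mathcal J$. With $G$ from Lemma~\ref{l:half}, put
\[
T:=G^{\lceil\log_2(4M)\rceil}A .
\]
The word $T^{|\mathcal R|+1}$ has length $m^{O(n)}$. We show that it maps every $x\in\R^n$ into $C$.

Put $x_j:=T^jx$. Since $d_C(x_j)\to0$, Lemma~\ref{l:fejer}(i) shows that $(x_j)$ is a Cauchy sequence. Let $p\in C$ be its limit, and put
\[
\rho_j:=\norm{x_j-p},\qquad t_j:=\norm{Ax_j-p}\leq\rho_j .
\]
By Lemmas~\ref{l:fejer}(ii) and \ref{l:half},
\begin{equation}\label{e:drop}
\rho_{j+1}\leq2d_C(x_{j+1})\leq\frac{t_j}{2M}.
\end{equation}
For each $R\in\mathcal R$, define $\sigma_R:=\inf\{h_p(a):a\in R,\ \norm a\leq1\}\in[0,+\infty]$. We claim that
\begin{equation}\label{e:claim}
t_j>0\quad\Longrightarrow\quad(\exists R\in\mathcal R)\ \ \rho_{j+1}<\sigma_R\leq\rho_j .
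\end{equation}

Suppose that $t_j>0$ and no such cube exists. By \eqref{e:drop}, we can choose $\sigma$ with $\rho_{j+1}<\sigma<t_j/M$. Let $J$ be the word given by Proposition~\ref{p:key} for $p$ and $\sigma$. On the path from $x_j$ to $Ax_j$, let $y$ be the point reached at the end of $J$. Then $t_j\leq\norm{y-p}\leq\rho_j$.

By Lemma~\ref{l:fejer}(ii), the unit vector $e:=(y-p)/\norm{y-p}$ satisfies $h_p(e)\leq\rho_j$. Choose $R\in\mathcal R$ containing $e$. Then $\sigma_R\leq\rho_j$, and so $\sigma_R\leq\rho_{j+1}<\sigma$ by our supposition. Thus $R$ meets $Z(p,\sigma)$, which means that $d_{Z(p,\sigma)}(e)\leq\varepsilon$. Now \eqref{e:key} gives $\norm{y-p}\leq M\sigma<t_j$. This contradiction proves \eqref{e:claim}.

The intervals $\left]\rho_{j+1},\rho_j\right]$ are pairwise disjoint. Hence $t_j=0$ for some $j\leq|\mathcal R|$, and therefore $T^{|\mathcal R|+1}x=p\in C$.
\end{proof}

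\subsection*{Rank at most three}

In low rank, an exact construction extending Lemma~\ref{l:two} gives a much shorter word.

\begin{lemma}\label{l:cut}
Let $D\subseteq\R^n$ be a polyhedron, where $1\leq n\leq3$. Let $W$ be a halfspace with boundary $H$ such that $D\not\subseteq W$ and $D^-:=D\cap W$ has nonempty interior. Then some $D^-$-word maps $D\smallsetminus W$ into the facet $F:=D\cap H$. Its length is at most $1$ if $n=1$, at most $3$ if $n=2$, and at most $1+3k$ if $n=3$ and $F$ has $k$ edges.
\end{lemma}

\begin{proof}
For $n=1$, use $\Pro_W$. For $n\geq2$, we argue by induction. Put $\pi:=\Pro_H$ and $D^+:=D\smallsetminus\inte W$. The sets $\pi(D^\pm)$ are polyhedra with union $\pi(D)$. A line orthogonal to $H$ that meets both $D^-$ and $D^+$ also meets $F$, so
\begin{equation}\label{e:shadow}
\pi(D^-)\cap\pi(D^+)=F .
\end{equation}
Inside $H$, let $V_1,\dots,V_l$ be the facet-defining halfspaces of $\pi(D^-)$ that do not contain $\pi(D)$, and let $\partial V_j$ be their boundaries. By convexity, each point of $\pi(D)\cap\partial V_j$ is a limit of points of $\pi(D)\smallsetminus V_j\subseteq\pi(D^+)$. Hence
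\begin{equation}\label{e:stay}
\pi(D)\cap\partial V_j\subseteq\pi(D^+).
\end{equation}
In particular, the facet $\pi(D^-)\cap\partial V_j$ lies in $F$, so it is a facet of $F$. Thus $l$ is at most the number of facets of $F$.

Put $D_j:=\pi(D)\cap V_1\cap\dots\cap V_j$, so that $D_0=\pi(D)$ and $D_l=\pi(D^-)$. By induction, there is a $D_j$-word $T_j$ in $H$ that maps $D_{j-1}\smallsetminus V_j$ into $D_{j-1}\cap\partial V_j$. By \eqref{e:stay}, it maps $D_{j-1}\cap\pi(D^+)$ into $D_j\cap\pi(D^+)$. Extend its letters orthogonally to $H$; they then contain $D^-$. Since $\Pro_W$ maps $D\smallsetminus W$ into $\pi(D^+)$, it follows from \eqref{e:shadow} that $T_l\cdots T_1\Pro_W$ maps $D\smallsetminus W$ into $F$. The length bounds follow from the bound on $l$.
\end{proof}

\begin{theorem}\label{t:three}
If $n\leq3$, then $\nu(C)\leq16m+6$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:reduce}, it suffices to show that $16$ letters per facet are enough for a full-dimensional polyhedron $C$ in dimension at most $3$. We use induction on the number of facets; without facets, the empty word suffices. In dimension $3$, the adjacency graph of the facets is simple and planar, so some facet has at most five edges. Choose such a facet, or any facet in lower dimension. Let $D$ be the intersection of the remaining facet-defining halfspaces. Lemma~\ref{l:cut} gives $\nu(C)\leq\nu(D)+16$.
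\end{proof}

The worst-case bounds can now be stated together.

\begin{theorem}
For $2\leq n\leq m$, let $\mu(n,m)$ and $\nu(n,m)$ be the suprema of $\mu(C)$ and $\nu(C)$ over all nonempty polyhedra given by at most $m$ inequalities of rank at most $n$. With $k:=\lfloor n/2\rfloor$,
\[
\lfloor m/k\rfloor^{k}\leq\mu(n,m)\leq\nu(n,m)\leq m^{cn}.
\]
Moreover, $\mu(n,m)=\Theta_n(m^{\lfloor n/2\rfloor})$, and $\nu(n,m)=\Theta(m)$ for $n\in\{2,3\}$.
\end{theorem}

\begin{proof}
Combine Theorems~\ref{t:faces}, \ref{t:lower}(i), \ref{t:sweep} and \ref{t:three}.
\end{proof}

\section{Conclusion and future work}\label{s:end}

One-sweep feasibility, proved in \cite{O} for two halfspaces with $\innp{u_1,u_2}\geq0$, holds for every polyhedron once it is suitably described. The length of the description is bounded in terms of $m$ and $n$ alone. The point reached need not be the nearest point, but by Lemma~\ref{l:fejer} it is at most twice as far from the starting point. These are existence results and do not give a fast method for solving linear inequalities. Indeed, Theorem~\ref{t:lower}(ii) rules out descriptions of length polynomial in $m$.

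Two gaps remain. For $n\geq4$, we have determined the exponent of $m$ in $\nu(n,m)$ only up to a constant factor, and we do not know whether $\nu(n,m)=O_n(m^{\lfloor n/2\rfloor})$. For unrestricted rank, the exponential growth rate of $\mu(m,m)$ lies between the golden ratio and $2$, and its exact value is open.

\end{document}
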